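# A Short Proof of the Asymptotic Optimality of Empirical Bayes Shrinkage on the Manifold of Symmetric Positive-Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage estimators are often tuned by minimizing Stein's unbiased risk estimate (SURE). Yang, Doss and Vemuri used this method to estimate the means and covariance matrices of many Log-Normal distributions on the manifold of symmetric positive-definite matrices. Their main result is that SURE approximates the loss uniformly and that the tuned estimator is asymptotically optimal in its class. We give a short, self-contained proof. After a change of parameters, the mean and covariance problems become the same Euclidean problem, in which SURE minus the loss is an affine function whose coefficients are averages of independent centered variables. The argument needs no zonal polynomials and no Gaussian or Wishart maximal inequalities. It also removes one hypothesis and gives convergence in $L^1$ with a rate.

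## 1 Introduction

In diffusion tensor imaging, a scan assigns a symmetric positive-definite (SPD) matrix to every voxel (Basser et al. 1994). A study typically has many voxels and few subjects, so it pays to pool information across voxels. For normal means, the gain from pooling was shown by James & Stein (1961) and explained in empirical Bayes terms by Efron & Morris (1973). Xie et al. (2012) chose the amount of pooling by minimizing SURE (Stein 1981) and proved this choice asymptotically optimal for known, unequal variances. Jing et al. (2016) treated unknown variances.

Yang, Doss & Vemuri (2020), henceforth YDV, carried this program over to SPD-valued data with unknown covariance matrices. Their Theorem 3 says that SURE is uniformly close to the loss, and their Theorem 4 deduces asymptotic optimality. Their proof splits the difference between SURE and the loss into eight terms. These are controlled using three lemmas on maxima of normal, Log-Normal and Wishart variables, together with a zonal polynomial expansion for the moments of a Wishart trace.

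In this paper we obtain both theorems from one elementary lemma. The point is that the covariance part of YDV's SURE, despite its appearance, has exactly the same form as the mean part. After this is recognized, the only higher moment needed is the fourth moment of a sum of squared normal variables, and Minkowski's inequality bounds it.

The closest earlier method is that of Xie et al. (2016). The form (1) of the risk estimate, the decomposition (7), and the route to optimality through $L^1$ convergence come from their work on scalar families; Siapoutis et al. (2020, eq. (3.20)) give a multivariate version. The theorems in those papers require the variance of each coordinate to be a known quadratic function of its mean, which fails in the present model. Reading an inverse-Wishart posterior mean as linear shrinkage is classical (Chen 1979), and Ledoit & Wolf (2004) treat covariance shrinkage as a Euclidean problem in the Frobenius norm. Our contribution is the reduction of YDV's theorems to this setting and the short proof that results.

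Section 2 fixes notation, Section 3 states the theorems, and Section 4 discusses the argument. Complete proofs are in the supplement that follows.

## 2 Preliminaries

We write $\operatorname{ave}_i$ for $p^{-1}\sum_{i=1}^p$, and maxima over $i$ run over $1\le i\le p$. Matrices carry the Frobenius inner product and norm. Thus $\|S\|\le\operatorname{tr}S$ when $S$ is positive semidefinite.

### 2.1 Geometry of $P_N$ and the Log-Normal Distribution

Let $P_N$ be the set of $N\times N$ SPD matrices and put $q=N(N+1)/2$. Fix a linear isometry $\operatorname{vec}$ from the symmetric $N\times N$ matrices onto $\mathbb R^q$, and set $\widetilde X=\operatorname{vec}(\log X)$. The Log-Euclidean distance (Arsigny et al. 2007) is $d_{\rm LE}(X,X')=\|\widetilde X-\widetilde{X'}\|$. The notation $X\sim\mathrm{LN}(M,\Sigma)$ means $\widetilde X\sim N_q(\widetilde M,\Sigma)$ (Schwartzman 2016).

### 2.2 Shrinkage Estimation in a Euclidean Space

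Let $H$ be a Euclidean space. Let $(Y_i,V_i)$, $i=1,\dots,p$, be independent random elements of $H\times[0,\infty)$ with
$$\theta_i=EY_i,\qquad e_i=Y_i-\theta_i,\qquad EV_i=E\|e_i\|^2<\infty .$$
We allow $V_i$ to depend on $Y_i$, and write $\bar Y,\bar V,\bar\theta,\bar e$ for averages over $i$. For $b\in[0,1]$ and $w\in H$, estimate $\theta_i$ by $(1-b)Y_i+w$. The loss and its estimate are
$$\ell(b,w)=\operatorname{ave}_i\|(1-b)Y_i+w-\theta_i\|^2,\qquad
U(b,w)=\operatorname{ave}_i\big[\|bY_i-w\|^2+(1-2b)V_i\big].\tag{1}$$
With $Q=\operatorname{ave}_i\|Y_i-\bar Y\|^2$, centering at $\bar Y$ gives
$$U(b,w)=Qb^2+(1-2b)\bar V+\|w-b\bar Y\|^2.\tag{2}$$

## 3 Asymptotic Optimality of the Shrinkage Estimator for Log-Normal Distributions

We observe independent matrices $X_{ij}\sim\mathrm{LN}(M_i,\Sigma_i)$, for $i=1,\dots,p$ and $j=1,\dots,n$. The parameters are nonrandom and may depend on $p\ge2$. We let $p\to\infty$ with $N$ and $n$ fixed. We take $n\ge3$, as is needed for SURE to be defined. Put
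$$\bar X_i=\exp\Big(n^{-1}\sum_j\log X_{ij}\Big),\qquad
S_i=\sum_j\big(\widetilde X_{ij}-\widetilde{\bar X}_i\big)\big(\widetilde X_{ij}-\widetilde{\bar X}_i\big)^T .$$

### 3.1 The Estimators and Their SURE

The hyperparameter is $h=(\lambda,\Psi,\nu,\mu)$, where $\lambda>0$, $\Psi\in P_q$, $\nu>q+1$ and $\mu\in P_N$. Abbreviate
$$k=n-1,\qquad t=\nu-q-1,\qquad m=(n+1)(n-2)=k^2+k-2 .$$
YDV's estimators, which come from a conjugate prior, are
$$\widehat M_i=\exp\Big(\frac{n\log\bar X_i+\lambda\log\mu}{n+\lambda}\Big),\qquad
\widehat\Sigma_i=\frac{S_i+\Psi}{k+t}.\tag{3}$$
Their loss is $L(h)=L_1+L_2$, where
$$L_1=\operatorname{ave}_i d^2_{\rm LE}(\widehat M_i,M_i),\qquad L_2=\operatorname{ave}_i\|\widehat\Sigma_i-\Sigma_i\|^2,$$
and their risk is $R(h)=EL(h)$. YDV's risk estimate is $\mathrm{SURE}(h)=\mathrm{SURE}_1+\mathrm{SURE}_2$, where
$$\mathrm{SURE}_1=\frac1{(n+\lambda)^2}\operatorname{ave}_i\Big[\frac{n^2-\lambda^2}{nk}\operatorname{tr}S_i+\lambda^2d^2_{\rm LE}(\bar X_i,\mu)\Big],\tag{4}$$
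$$\mathrm{SURE}_2=\frac1{(k+t)^2}\operatorname{ave}_i\Big[\frac{k-2+t^2}{m}\operatorname{tr}(S_i^2)+\frac{k^2-t^2}{km}(\operatorname{tr}S_i)^2-\frac{2t}{k}\operatorname{tr}(\Psi S_i)+\operatorname{tr}(\Psi^2)\Big].\tag{5}$$

The SURE estimator is (3) evaluated at the minimizer of $\mathrm{SURE}(h)$. If the infimum is not attained, we take the limit of (3) along a minimizing sequence; Section S3 shows that this is well defined. YDV also consider the constraints
$$\|\Psi\|\le\max_i\|S_i\|,\qquad \|\log\mu\|\le\max_i\|\log\bar X_i\|.\tag{6}$$

### 3.2 Main Results

**Theorem 1.** *Suppose that*

*(i) $\limsup_{p\to\infty}\operatorname{ave}_i(\operatorname{tr}\Sigma_i)^4<\infty$,*

*(ii) $\limsup_{p\to\infty}\operatorname{ave}_i\|\log M_i\|^{2+\delta}<\infty$ for some $\delta>0$.*

*Let $\gamma=\min\{1/4,\ \delta/(4+2\delta)\}$. Then*
$$E\sup_{h\text{ satisfying }(6)}\big|\mathrm{SURE}(h)-L(h)\big|=O(p^{-\gamma}).$$
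*In particular, the supremum tends to $0$ in probability.*

The minimization of SURE can be carried out with or without the constraints (6). The next theorem covers both versions.

**Theorem 2.** *Suppose that (i) and (ii) hold, and let $R^{\rm SURE}$ be the risk of the SURE estimator.*

*(a) If SURE is minimized over all $h$, then $R^{\rm SURE}\le\inf_hR(h)+O(p^{-\gamma})$.*

*(b) If SURE is minimized subject to (6), then $\limsup_{p\to\infty}\,[R^{\rm SURE}-R(h)]\le0$ for every fixed $h$.*

**Remark.** These statements contain Theorems 3 and 4 of YDV. We write $\limsup$ for their $\lim$ because the difference of risks need not converge. YDV also assume that $\operatorname{ave}_i\widetilde M_i^T\Sigma_i\widetilde M_i$ is bounded, which we do not need.

## 4 Discussion and Conclusions

The proof is short for two reasons. First, in the coordinates $(b,w)$ the quadratic terms of SURE and of the loss cancel. Uniformity over the hyperparameters is then just the triangle inequality, for means and covariances alike. Second, the radius $\max_i\|Y_i\|$ is multiplied by an average of size $p^{-1/2}$, so it only has to be $o(p^{1/2})$. The standard bound of a maximum by an $\ell^4$ norm is enough for this.

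Working in $L^1$ also simplifies the passage from losses to risks. YDV pass from convergence in probability to expectations by appealing to dominated convergence, which requires an integrability argument. Here it suffices to take the expectation of one inequality.

Lemma 1 below does not use normality. It does use the flatness of the Log-Euclidean metric, and it says nothing about the affine-invariant metric on $P_N$.

---

# Supplement

## S1 Preliminary

In the setting of Section 2.2, put
$$\rho=\max_i\|\theta_i\|,\qquad r=\max_i\|Y_i\|,\qquad \Delta=\sup_{0\le b\le1,\ \|w\|\le r}|U(b,w)-\ell(b,w)| .$$

**Lemma 1.** *For nonrandom $(b,w)$ we have $EU(b,w)=E\ell(b,w)$. If $\operatorname{ave}_iE(V_i^2+\|e_i\|^4)\le K^4$ for some $K>0$, then*
$$E\Delta\le3K^2p^{-1/4}+4K\rho\,p^{-1/2}.$$

*Proof.* The $i$th estimation error is $e_i-(bY_i-w)$. Expand its square, and substitute $Y_i=\theta_i+e_i$ in the cross term. This gives
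$$U(b,w)-\ell(b,w)=(1-2b)A+2bB-2\langle w,\bar e\rangle,\tag{7}$$
where $A=\operatorname{ave}_i(V_i-\|e_i\|^2)$ and $B=\operatorname{ave}_i\langle\theta_i,e_i\rangle$. Each of $A$, $B$ and $\bar e$ is an average of independent centered terms, which proves the first claim. Since $V_i\ge0$ and $\operatorname{ave}_iE\|e_i\|^2\le K^2$, it also gives
$$EA^2\le K^4/p,\qquad EB^2\le K^2\rho^2/p,\qquad E\|\bar e\|^2\le K^2/p .$$
Moreover $r\le\rho+(\sum_i\|e_i\|^4)^{1/4}$, so $(Er^2)^{1/2}\le\rho+Kp^{1/4}$. By (7) and the Cauchy–Schwarz inequality,
$$E\Delta\le E\big(|A|+2|B|+2r\|\bar e\|\big)\le p^{-1/2}\big[K^2+2K\rho+2K(\rho+Kp^{1/4})\big].\qquad\square$$

## S2 Derivation of the SURE in Euclidean Form

We use Section 2.2 twice, with the following choices.

| | Means | Covariances |
|---|---|---|
| $H$ | $\mathbb R^q$ | symmetric $q\times q$ matrices |
| $Y_i$ | $\widetilde{\bar X}_i$ | $S_i/k$ |
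| $\theta_i$ | $\widetilde M_i$ | $\Sigma_i$ |
| $V_i$ | $\operatorname{tr}S_i/(nk)$ | $[(k-2)\operatorname{tr}(S_i^2)+k(\operatorname{tr}S_i)^2]/(k^2m)$ |
| $b$ | $\lambda/(n+\lambda)$ | $t/(k+t)$ |
| $w$ | $b\widetilde\mu$ | $\Psi/(k+t)$ |
| Constraint (6) | $\lVert w\rVert\le br$ | $\lVert w\rVert\le(1-b)r$ |

By (3), $\ell$ equals $L_1$ for the means and $L_2$ for the covariances. In both columns $V_i\ge0$, since $k\ge2$.

**Lemma 2.** *In both columns $EV_i=E\|e_i\|^2$. Moreover, $U=\mathrm{SURE}_1$ for the means and $U=\mathrm{SURE}_2$ for the covariances.*

*Proof.* Recall that $S_i$ is distributed as $\sum_{j=1}^kZ_jZ_j^T$, with the $Z_j$ independent $N_q(0,\Sigma_i)$.

For the means, $EV_i=\operatorname{tr}\Sigma_i/n=E\|e_i\|^2$. Since $1-2b=(n^2-\lambda^2)/(n+\lambda)^2$, the expression for $U$ in (1) is (4).

For the covariances, put $\alpha=\operatorname{tr}(\Sigma_i^2)$ and $\beta=(\operatorname{tr}\Sigma_i)^2$. From $E\|Z_1\|^4=2\alpha+\beta$ and $E\langle Z_1,Z_2\rangle^2=\alpha$ we get
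$$E\operatorname{tr}(S_i^2)=k(k+1)\alpha+k\beta,\qquad E(\operatorname{tr}S_i)^2=2k\alpha+k^2\beta .$$
Hence $EV_i=(\alpha+\beta)/k=k^{-2}E\operatorname{tr}(S_i^2)-\alpha=E\|e_i\|^2$. Next,
$$(k+t)^2U=\operatorname{ave}_i\big[\|tS_i/k-\Psi\|^2+(k^2-t^2)V_i\big].$$
The coefficients of $(\operatorname{tr}S_i)^2$, $\operatorname{tr}(\Psi S_i)$ and $\operatorname{tr}(\Psi^2)$ in the bracket are those in (5). So is the coefficient of $\operatorname{tr}(S_i^2)$, because $m-(k-2)=k^2$ gives
$$\frac{t^2}{k^2}+\frac{(k^2-t^2)(k-2)}{k^2m}=\frac{k-2+t^2}{m}.\qquad\square$$

## S3 Proofs of the Theorems

**Proof of Theorem 1.** In both columns, (6) implies $\|w\|\le r$. By Lemma 2 it therefore suffices to show, in each column, that
$$E\Delta=O(p^{-\gamma}).\tag{8}$$
Consider
$$G_i=\sum_j\|\widetilde X_{ij}-\widetilde M_i\|^2=\operatorname{tr}S_i+n\|\widetilde{\bar X}_i-\widetilde M_i\|^2 .$$
This is a sum of squares of centered normal variables $g$, each satisfying $Eg^8=105(Eg^2)^4$. Minkowski's inequality in $L^4$ gives
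$$EG_i^4\le105(EG_i)^4=105(n\operatorname{tr}\Sigma_i)^4 .$$

For the means, $V_i\le G_i$ and $\|e_i\|^2\le G_i$. For the covariances, $\|S_i\|\le\operatorname{tr}S_i\le G_i$, so $V_i\le G_i^2$ and $\|e_i\|\le G_i+EG_i$. By (i), Lemma 1 thus applies in both columns with $K$ independent of $p$.

Finally, a maximum of nonnegative terms is at most their sum. So (ii) gives $\rho=O(p^{1/(2+\delta)})$ for the means, and (i) gives $\rho=O(p^{1/4})$ for the covariances. Lemma 1 now yields (8). $\square$

**Proof of Theorem 2.** The two columns have separate hyperparameters, so we treat them separately and add the results.

Without constraints, $(b,w)$ ranges over $(0,1)\times\mathbb R^q$ or $(0,1)\times P_q$. Under (6), the last row of the table is also imposed. In every case the range is convex; call its closure $\mathcal C$. Since $Q>0$ almost surely, the quadratic part of (2) is positive definite. Thus $U$ has a unique minimizer $(\hat b,\hat w)$ on $\mathcal C$, and every minimizing sequence converges to it. The SURE estimator is $(1-\hat b)Y_i+\hat w$.

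*(a)* By (2), $\hat w=\hat b\bar Y$. This choice is available for the covariances because $\bar Y$ is positive semidefinite. Hence $\|\hat w\|\le r$, and for every nonrandom $(b,w)$ in the range,
$$\ell(\hat b,\hat w)\le U(\hat b,\hat w)+\Delta\le U(b,w)+\Delta .\tag{9}$$
Taking expectations gives $E\ell(\hat b,\hat w)\le E\ell(b,w)+E\Delta$, and (8) finishes the proof.

*(b)* The first inequality in (9) still holds, but the fixed competitor $(b,w)$, where $0<b<1$, may lie outside $\mathcal C$. By (2), $U(b,b\bar Y)\le U(b,w)$. For the means, $(b,b\bar Y)\in\mathcal C$, so (9) holds unchanged.

For the covariances, we reach $\mathcal C$ by rescaling $b\bar Y$ to have norm $(1-b)r$ if its norm is larger. By (2), this adds to the right side of (9) the amount
$$\big(b\|\bar Y\|-(1-b)r\big)_+^2\le2\|\bar e\|^2+2D^2,\qquad\text{where } D=\big(\|\bar\theta\|-(1-b)r\big)_+ .$$
As $E\|\bar e\|^2\le K^2/p$, it remains to show that $ED^2\to0$. By (i), $D\le\|\bar\theta\|\le c$ for a constant $c$. Fix $\varepsilon>0$, and let $J$ be the number of matrices $\Sigma_i$ with a diagonal entry exceeding $\varepsilon$.

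- If $J\le\sqrt p$, then $D\le\|\bar\theta\|\le q\varepsilon+\rho p^{-1/2}$.
- If $J>\sqrt p$, choose one such entry in each of these matrices. The corresponding entries of the $Y_i$ are independent. Each is at most $r$, and at least $\varepsilon/k$ times a $\chi^2_k$ variable. Hence $P(D>0)\le\eta^{\sqrt p}$, where $\eta=P\{(1-b)\varepsilon\chi_k^2<kc\}<1$.

In either case $ED^2\le(q\varepsilon+\rho p^{-1/2})^2+c^2\eta^{\sqrt p}$. Let $p\to\infty$, using $\rho=O(p^{1/4})$, and then let $\varepsilon\to0$. $\square$

## S4 Implementation Details

YDV minimize SURE numerically, as a non-convex function of $h$. Formula (2) shows that the unconstrained problem needs no iteration. In each column, the estimate of $\theta_i$ is
$$(1-\hat b)Y_i+\hat b\bar Y,\qquad \hat b=\min\{1,\bar V/Q\}.$$
This is a positive-part rule of James–Stein type that shrinks toward the grand mean. The value $\hat b=1$ corresponds to the limit $\lambda\to\infty$ for the means and $\nu\to\infty$ for the covariances.
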